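# Online learning of density matrices with switching costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix multiplicative weights extends prediction with $d$ experts to $d\times d$ density matrices with the same regret $\sqrt{T\log d}$ over $T$ rounds. For experts, this rate survives when every change of decision costs one unit. For density matrices, the known methods then pay either a power of $d$ or $T^{2/3}$. We determine the minimax rate. For a switching cost $c\ge1$ it is
$$\min\Big\{T,\ \sqrt{cT\log d\cdot\log\big(2+\min\{d,\,T/(c\log d)\}\big)}\Big\}$$
up to absolute constants. The upper bound holds for all parameters, and the lower bound holds whenever $T\le ce^{\sqrt d}$. In particular, the rate is $\sqrt T\log d$ for unit cost and $d\le T\le e^{\sqrt d}$. Thus the dependence on the dimension is logarithmic, but matrices are strictly harder than experts.

The optimal upper bound follows by duality from a sharp Azuma inequality for matrix processes with bounded predictable gains. We also give an explicit algorithm which has regret $O(\sqrt{T\log d})$ and makes $O(\sqrt{T\log d}\,\log^2T)$ switches. It applies to all smooth convex losses, including the squared loss in online learning of quantum states.

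**Keywords:** online learning, switching costs, density matrix, online PCA, matrix martingales.

## 1. Introduction

Write $\mathbb H_d$ for the $d\times d$ Hermitian matrices and $\mathcal S_d:=\{\rho\in\mathbb H_d:\rho\succeq0,\ \mathrm{tr}\,\rho=1\}$ for the *density matrices*. In round $t=1,\dots,T$, a learner chooses $\rho_t\in\mathcal S_d$, observes a matrix $A_t\in\mathbb H_d$ of operator norm at most one, and gains $\mathrm{tr}(\rho_tA_t)$. Its regret is
$$\mathrm{Reg}_T:=\lambda_{\max}\Big(\sum_{t=1}^TA_t\Big)-\sum_{t=1}^T\mathrm{tr}(\rho_tA_t).\tag{1.1}$$
This game underlies online PCA and eigenvector learning [3, 26], primal–dual methods for semidefinite programs [7], and online learning of quantum states [1, 9]. In the last case $d$ is exponential in the number of qubits, so logarithmic dependence on $d$ is essential.

Diagonal matrices give prediction with $d$ experts. Regularization by the von Neumann entropy achieves the expert rate $\sqrt{T\log d}$ for general matrices as well [7, 24, 26]. Warmuth [25] called this a *free matrix lunch* and posed the problem of determining when it occurs; see also [15].

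We study this question when replacing the current hypothesis costs $c$, as it does when a model has to be redeployed or a device recalibrated. For experts the answer is classical. The lazy leader [14] and the shrinking dartboard [12] achieve $\sqrt{cT\log d}$ for $c\ge1$, and the rate under a budget of $S$ switches is $\sqrt{T\log d}+T\log d/S$ [5]. These algorithms couple consecutive distributions so that the sampled expert rarely changes. There is no direct matrix analogue, since an arbitrarily small update can move every eigenvector.

Two general methods do apply. The first updates once per batch of rounds (see [11]) and gives $T^{2/3}(c\log d)^{1/3}$. The second samples from a slowly varying distribution on a large set of actions. The shrinking dartboard on a net of the unit sphere gives $\sqrt{cTd\log T}$, and the algorithms for lazy online convex optimization [2, 20] also lose a power of the dimension. To our knowledge, it was not known whether the rate $\sqrt T$ can be attained up to logarithmic factors in $d$ and $T$.

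The first problem is therefore to find the minimax rate. We show that it exceeds the expert rate by exactly the square root of a logarithm, for every horizon up to $e^{\sqrt d}$ (Theorems 3.1 and 4.2). So there is no free matrix lunch under switching costs, although the polynomial losses of the earlier methods are unnecessary.

The second problem is to find an efficient algorithm. Theorem 4.3 adds a few randomly timed momentum steps to the square root of the entropy regularized leader. This algorithm is optimal up to logarithmic factors and also covers smooth convex losses. Section 5 summarizes the rates.

## 2. Background and preliminaries

### 2.1. Notation

We write $\langle X,X'\rangle:=\mathrm{Re}\,\mathrm{tr}(X^*X')$, $\|\cdot\|_p$ for the Schatten $p$-norm, $|\cdot|$ for the Euclidean norm, and $I$ for the identity matrix. Let $\mathbb B_d:=\{A\in\mathbb H_d:\|A\|_\infty\le1\}$, with $d\ge2$ throughout. The letters $C,C_0,C_1,\dots$ and the constants hidden in $\lesssim$ and $\asymp$ are absolute. The letter $c$ is reserved for the switching cost. Given a filtration $(\mathcal F_t)$, we put $\mathbb E_t:=\mathbb E(\cdot\mid\mathcal F_t)$.

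Let $\rho\in\mathcal S_d$ have eigenvalues $p_1,\dots,p_d>0$, and express $X\in\mathbb H_d$ in an eigenbasis of $\rho$. Define
$$\|X\|_\rho^2:=\mathrm{tr}(\rho X^2)=\sum_{a,b}\frac{p_a+p_b}2|X_{ab}|^2,\qquad K_\rho(X):=\sum_{a,b}\Lambda_{ab}|X_{ab}|^2,\qquad\Lambda_{ab}:=\frac{p_a-p_b}{\log p_a-\log p_b},$$
with $\Lambda_{ab}=p_a$ when $p_a=p_b$. The form $K_\rho$ is the Bogoliubov–Kubo–Mori form. The logarithmic mean is at most the arithmetic mean, so $K_\rho(X)\le\|X\|_\rho^2$.

### 2.2. The model with switching costs

The sequence $A_1,\dots,A_T\in\mathbb B_d$ is fixed before the game, that is, the adversary is oblivious. A *strategy* chooses $\rho_t$ as a function of $A_1,\dots,A_{t-1}$ and a random seed. Put $L_t:=\sum_{s\le t}A_s$, and let $N:=\sum_{t=2}^T\mathbf 1\{\rho_t\ne\rho_{t-1}\}$ be the number of switches. The minimax value is
$$\mathcal V(T,d,c):=\inf_{\text{strategies}}\ \sup_{A_1,\dots,A_T}\mathbb E\,(\mathrm{Reg}_T+cN).$$
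Similarly, $\mathcal R(T,d,S)$ is the minimax expected regret among strategies with $\mathbb EN\le S$ on every sequence. Requiring $\rho_t$ to have rank one changes neither quantity, because at each switch the learner can draw an eigenvector with probability equal to its eigenvalue.

The rates are expressed through
$$J(T,d,c):=\log\Big(2+\min\Big\{d,\frac T{(1+c)\log d}\Big\}\Big),\qquad\Psi(T,d,c):=\min\Big\{T,\sqrt{T(1+cJ)\log d}\Big\}.$$
For $c>1$ and $b:=\min\{T,\lceil c\rceil\}$, the definitions give
$$\Psi(T,d,c)\asymp b\,\Psi(\lfloor T/b\rfloor,d,1)\asymp b\,\Psi(\lceil T/b\rceil,d,1).\tag{2.1}$$

### 2.3. Some useful lemmas

We use four known results. The first is Stahl's theorem [21], formerly the BMV conjecture.

**Lemma 1.** For $Y,Z\in\mathbb H_d$ there is a positive measure $\mu$ on $[\lambda_{\min}(Z),\lambda_{\max}(Z)]$ such that $\mathrm{tr}\,e^{Y+sZ}=\int e^{sx}\,d\mu(x)$ for all real $s$.

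Next come the Golden–Thompson inequality [10] and the Araki–Lieb–Thirring inequality [6].

**Lemma 2.** For $Y,Z\in\mathbb H_d$, $\mathrm{tr}\,e^{Y+Z}\le\mathrm{tr}(e^Ye^Z)$. For $\rho,P\succeq0$ and $r\ge1$, $\|\rho^{1/2r}P\rho^{1/2r}\|_r^r\le\mathrm{tr}(\rho P^r)$.

The third result is the martingale form [13, 19] of the uniform smoothness of Schatten classes [8].

**Lemma 3.** Matrix martingale differences $X_i$ satisfy $(\mathbb E\|\sum_iX_i\|_4^4)^{1/2}\le3\sum_i(\mathbb E\|X_i\|_4^4)^{1/2}$.

The last is the matrix Bernstein inequality [23].

**Lemma 4.** Let $X_i\in\mathbb H_m$ be independent and centered, with $\|X_i\|_\infty\le U$ and $\|\sum_i\mathbb EX_i^2\|_\infty\le v$. Then $\mathbb E\|\sum_iX_i\|_\infty\le\sqrt{2v\log(2m)}+\frac U3\log(2m)$.

## 3. Minimax lower bounds

**Theorem 3.1.** For all $T\ge1$ and $c\ge0$,
$$\mathcal V(T,d,c)\gtrsim\min\{T,\sqrt{(1+c)T\log d}\}.\tag{3.1}$$
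If $T\le(1+c)e^{\sqrt d}$, then
$$\mathcal V(T,d,c)\gtrsim\Psi(T,d,c).\tag{3.2}$$
Both bounds hold even if the matrices $A_t$ are required to be real.

**Remark 1.** Bound (3.1) is the known rate for experts, and (3.2) is new. In the hard instance, each round introduces a new orthogonal direction, which is rewarded with weight $1/(k+1)$ after $k$ further rounds. These weights are square summable, so the matrices stay bounded, while their sum gives the best fixed state an extra logarithm. A penalty on the directions currently in use limits the learner to a constant gain per switch. A related logarithmic growth in the dimension occurs for operator-valued paraproducts [17].

## 4. Upper bounds and optimal rates

### 4.1. A matrix inequality and the minimax rate

Consider an adapted process $Y_0=0,Y_1,\dots,Y_T$ in $\mathbb H_d$, on a finite probability space with $\mathcal F_0$ trivial. Assume that for all $t$ and all stopping times $t\le\tau\le T$,
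$$\|Y_t-Y_{t-1}\|_\infty\le1,\qquad\mathbb E_t(Y_\tau-Y_t)\preceq cI.\tag{4.1}$$

**Theorem 4.1.** If (4.1) holds with $0\le c\le1$, then $\mathbb E\lambda_{\max}(Y_T)\lesssim\Psi(T,d,c)$.

For $c=0$ the process is a supermartingale, and this is the bound $\sqrt{T\log d}$ of the matrix Azuma inequality [22]. For $c>0$, condition (4.1) describes the gains measured against an optimal player who pays for switches. This leads to the main upper bound.

**Theorem 4.2.** For all $T\ge1$ and $c\ge0$, $\mathcal V(T,d,c)\lesssim\Psi(T,d,c)$.

**Corollary 1.** For all $S\ge1$,
$$\mathcal R(T,d,S)\lesssim\min\Big\{T,\ \sqrt{T\log d}+\frac{T\log d\,\log(2+\min\{d,S\})}S\Big\}.$$
The reverse inequality holds when $d$ exceeds an absolute constant and $\log^2d\le S\le e^{\sqrt d/3}$.

### 4.2. An explicit algorithm for smooth losses

The proof of Theorem 4.2 uses the minimax theorem and does not give an efficient strategy. We now describe one, in a more general setting. Let $f_1,\dots,f_T$ be a fixed sequence of differentiable convex losses such that, for all $\rho,\sigma\in\mathcal S_d$,
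$$\|\nabla f_t(\rho)\|_\infty\le1,\qquad f_t(\sigma)\le f_t(\rho)+\langle\nabla f_t(\rho),\sigma-\rho\rangle+\|\sigma-\rho\|_1^2.\tag{4.2}$$
This includes $f_t(\rho)=-\langle\rho,A_t\rangle$. It also includes the squared loss $\frac12(\langle\rho,E_t\rangle-y_t)^2$ of [1], where $0\preceq E_t\preceq I$ and $y_t\in[0,1]$.

Fix $\eta>0$ and $H=2^q$ with $q\ge1$. Split time into blocks of $H$ rounds, and number the rounds of each block by $1,\dots,H$. A *dyadic interval of level $j$* is a set $D=(i2^j,(i+1)2^j]\subset(0,H]$ with $i$ an integer. Its left and right halves are $D^-$ and $D^+$. In each block the algorithm proceeds as follows.

1. Set $\rho:=e^{\eta L}/\mathrm{tr}\,e^{\eta L}$, where $L$ is the sum of the matrices $A_t$ recorded in earlier blocks.
2. For each $j=1,\dots,q$, draw a dyadic interval $D_j$ of level $j$, uniformly and independently.
3. In round $t$, with $\alpha_j:=\eta(2-j/q)$, play
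$$\rho_t:=\frac{(\rho^{1/2}+x_t)(\rho^{1/2}+x_t)^*}{1+\|x_t\|_2^2},\qquad x_t:=\sum_{j=1}^q\mathbf 1\{t\in D_j^+\}\,\frac{\alpha_jH}{2^j}\sum_{s\in D_j^-}g_s.$$
4. After round $t$, record $A_t:=-\nabla f_t(\rho)$ and $g_t:=(A_t-\langle\rho,A_t\rangle I)\rho^{1/2}$.

Every $g_s$ is orthogonal to $\rho^{1/2}$, so $\rho_t\in\mathcal S_d$.

**Theorem 4.3.** Assume (4.2) and $44\,\eta qH\le1$. Then the algorithm makes at most $(2q+1)\lceil T/H\rceil$ switches, and
$$\mathbb E\sum_{t=1}^Tf_t(\rho_t)-\min_{\sigma\in\mathcal S_d}\sum_{t=1}^Tf_t(\sigma)\le\frac{\log d}\eta+2\eta T.$$

**Remark 2.** For a budget $C\log(2T)\le S\le T$, take $H\asymp T\log(2T)/S$ and $\eta=\min\{\sqrt{\log d/T},\,1/(44qH)\}$. Then $N\le S$ surely, and the expected regret is
$$O\big(\sqrt{T\log d}+T\log d\,\log^2(2T)/S\big).$$
The algorithm needs one eigendecomposition per block, and its update schedule does not depend on the data.

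## 5. Discussion

We summarize the results, taking $c=1$ in the first three cases.

1. If $\log^2d\le T\le d$, then $\mathcal V\asymp\sqrt{T\log d\,\log T}$. This is the relevant range for systems of many qubits.

2. If $d\le T\le e^{\sqrt d}$, then $\mathcal V\asymp\sqrt T\log d$, compared with $\sqrt{T\log d}$ for experts.

3. If $T>e^{\sqrt d}$, then $\sqrt{T\log d}\lesssim\mathcal V\lesssim\sqrt T\log d$. The two sides differ by a factor $O(\sqrt{\log\log T})$, and we have not determined the exact order in this range.

4. Smoothness cannot be dropped from Theorem 4.3. Let $1\le S\le\min\{d,T\}/16$, let $B\in[4S,8S)$ be a power of two, and let $h_1,\dots,h_B$ be the rows of a Hadamard matrix. For independent signs $\varepsilon_i$, present each loss $|\langle\rho,\mathrm{diag}(h_i,-h_i,0)\rangle-\varepsilon_iB^{-1/2}|$ for $\lfloor T/B\rfloor$ consecutive rounds. The vector $B^{-3/2}\sum_i\varepsilon_ih_i$ has $\ell_1$-norm at most one, so some diagonal state has zero loss. The learner enters each run with loss at least $B^{-1/2}$ with probability at least $1/2$, and it switches inside at most $S$ runs on average. Its expected regret is therefore $\Omega(T/\sqrt S)$.

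## 6. Proofs

### 6.1. Proof of the minimax lower bounds

Say that a random sequence $A_1,\dots,A_T$ has *price $c$* if every strategy satisfies $\mathbb E\sum_t\langle\rho_t,A_t\rangle\le c\,\mathbb EN$. If such a sequence takes values in $\mathbb B_d$, then
$$\mathcal V(T,d,c)\ge\mathbb E\lambda_{\max}(L_T).\tag{6.1}$$
We use three operations on sequences.

*Concatenation.* A concatenation of independent sequences of price $c$ has price $c$, as one sees by conditioning on the earlier ones. In particular, we may append zero matrices.

*Embedding.* The maps $A\mapsto I\otimes A\otimes I$ and $A\mapsto A\oplus A_{11}I$ preserve the price, because their adjoints send states to states. The second map lets us enlarge the dimension without changing $\lambda_{\max}$. With the first, we can play $k$ independent sequences one after another on different tensor factors. The dimensions then multiply, while the lengths and the values of $\lambda_{\max}$ add.

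*Repetition.* Repeating each matrix $b$ times turns price $c$ into price $b(c+2)$. Indeed, the states held in the first round of each run form a strategy for the original sequence with at most $N$ switches. Each run that contains a switch adds at most $2b$ to the gain.

**Lemma 5.** There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $m\le n\le e^{2\sqrt m}$ and $1/\log m\le c\le1$. Then there is a random sequence of $n$ real matrices in $\mathbb B_{m+1}$, of price $c$, such that $\mathbb E\lambda_{\max}(L_n)\gtrsim\sqrt{cn}\,\log m$.

*Proof.* Work in $\mathbb Re_0\oplus\mathbb R^m$, let $I_m$ be the projector onto the second summand, and put $r:=\lfloor m^{1/20}\rfloor$. An *epoch* consists of $r$ rounds. Draw a uniformly random orthonormal frame $v_1,\dots,v_r$ in $\mathbb R^m$ and independent signs $\varepsilon_1,\dots,\varepsilon_r$. Let $\Pi$ be the projector onto the span of the frame, and set
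$$g_t:=\sum_{s\le t}\frac{\varepsilon_sv_s}{t-s+1},\qquad A_t:=\sqrt c\,(e_0g_t^\top+g_te_0^\top)-\Pi+\frac rmI_m,\qquad1\le t\le r.$$
Then $|g_t|\le\pi/\sqrt6$, $\|A_t\|_\infty\le3$ and $\mathbb EA_t=0$.

For a state $\rho$, let $z:=I_m\rho e_0$ and $y:=\mathrm{Re}\,z$. Positivity and $\rho_{00}\le1$ give $I_m\rho I_m\succeq zz^*$. Hence $\langle\rho,\Pi\rangle\ge|\Pi y|^2$, and
$$\langle\rho,A_t\rangle\le2\sqrt c\,\langle\Pi y,g_t\rangle-|\Pi y|^2+\frac rm,\qquad|\langle\rho,A_t\rangle|\le4\langle\rho,\Pi\rangle^{1/2}+\frac rm.\tag{6.2}$$
Fix a strategy for one epoch, and divide the epoch into maximal segments on which its state is constant.

*Step 1: segments that begin with a switch.* Suppose a switch occurs in round $t+1\ge2$. This event and the new state are measurable with respect to the $\sigma$-field $\mathcal G_t$ generated by the seed, the frame and $\varepsilon_1,\dots,\varepsilon_t$. Let $w:=\Pi y/|\Pi y|$, with $w=0$ if $\Pi y=0$. Maximizing the first bound in (6.2) over $|\Pi y|$ shows that the gain on the segment, whatever its length, is at most
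$$c\,\zeta_t+\frac{r^2}m,\qquad\zeta_t:=\max_{1\le k\le r-t}\frac1k\langle w,g_{t+1}+\dots+g_{t+k}\rangle^2.$$
In the sum $g_{t+1}+\dots+g_{t+k}$, the part spanned by $v_1,\dots,v_t$ has squared norm at most
$$\sum_{j\ge1}\log^2(1+k/j)\le k\int_0^\infty\log^2(1+1/x)\,dx\lesssim k.$$
Let $\xi_k$ be the inner product of $w$ with the remaining part. Given $\mathcal G_t$, this is a Rademacher sum of variance at most $(1+\log k)^2$. Therefore
$$\mathbb E\Big(\max_k\frac{\xi_k^2}k\,\Big|\,\mathcal G_t\Big)\le\Big(\sum_{k\ge1}\frac{3(1+\log k)^4}{k^2}\Big)^{1/2}\lesssim1.$$
Thus $\mathbb E(\zeta_t\mid\mathcal G_t)\le C$, and these segments contribute at most $(Cc+r^2/m)\,\mathbb EN$ in expectation.

*Step 2: the first segment.* The state $\rho_1$ is independent of the epoch, so holding it throughout has mean gain zero. Hence the expected gain on the first segment is at most $\mathbb E\,\Gamma\mathbf 1\{N\ge1\}$, where $\Gamma:=\sum_t|\langle\rho_1,A_t\rangle|\le3r$.

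For a fixed unit vector $u\in\mathbb R^m$ and an integer $\ell\ge1$, we have $\mathbb E\langle u,v_s\rangle^{2\ell}\le(2\ell/m)^\ell$. Diagonalizing the real part of $I_m\rho_1I_m$ and applying Minkowski's inequality gives $\mathbb E\langle\rho_1,\Pi\rangle^\ell\le(2\ell r/m)^\ell$. With $\ell:=\lfloor m/(6r^6)\rfloor$, Markov's inequality yields
$$\mathbb P(\langle\rho_1,\Pi\rangle>r^{-5})\le e^{-\ell}.$$
Outside this event, (6.2) gives $\Gamma\le4r^{-3/2}+r^2/m\le1/r$. So the first segment contributes at most $\mathbb EN/r+3re^{-\ell}$.

For large $m$ we have $r^2/m+1/r\le c$. Consequently the epoch $(A_t-3e^{-\ell}I)_{t\le r}$ has price $C_0c$, for an absolute constant $C_0\ge4$.

*Step 3: the best fixed state.* Concatenate $\lfloor n/r\rfloor$ independent shifted epochs. Their sum is
$$L=\sqrt c\,(e_0G^\top+Ge_0^\top)+Q-\beta I,\qquad0\le\beta\le3ne^{-\ell}\le1,$$
where we used $\ell\ge\lfloor m^{0.7}/6\rfloor$ and $n\le e^{2\sqrt m}$.

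The vector $G$ is a sum of independent symmetric vectors, each of squared norm $\sum_{k\le r}(\sum_{i\le k}1/i)^2\asymp r\log^2r$. Expanding gives $\mathbb E|G|^4\le3(\mathbb E|G|^2)^2$, so Hölder's inequality gives $\mathbb E|G|\gtrsim\sqrt n\log m$.

The matrix $Q$ is a sum of independent copies of $r(\frac rmI_m-\Pi)$. Lemma 4, with $U=r$ and $v=nr^2/m$, gives $\mathbb E\|Q\|_\infty\lesssim\sqrt n$.

Finally, $\lambda_{\max}(L)\ge\sqrt c\,|G|-\|Q\|_\infty-1$. Since $\sqrt c\log m\ge\sqrt{\log m}$, the first term dominates in expectation when $m_0$ is large. Divide all matrices by $C_0$ and append zeros to reach length $n$. ∎

*Proof of Theorem 3.1.* The sequence $\varepsilon_t\,\mathrm{diag}(1,-1)$, with independent signs, has price $0$. Play $k=\min\{T,\lfloor\log_2d\rfloor\}$ copies of length $\lfloor T/k\rfloor$ on different tensor factors. This gives
$$\mathbb E\lambda_{\max}(L_T)\gtrsim\sqrt{kT}\asymp\min\{T,\sqrt{T\log d}\}.$$
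For $c\le1$ this proves (3.1), and it proves (3.2) whenever $cJ$ is bounded by an absolute constant.

Suppose now that $c\le1$ and $cJ$ exceeds a large constant. Put
$$\mu:=\min\Big\{d,\frac T{(1+c)\log d}\Big\},\quad m:=\lfloor\mu\rfloor-1,\quad k:=\Big\lfloor\frac{\log d}{\log(m+1)}\Big\rfloor,\quad n:=\lfloor T/k\rfloor.$$
Then $m\ge m_0$, $\log m\asymp J$, $c\ge1/\log m$, $k\ge1$ and $n\ge m$. If $\mu=d$, then $n\le2e^{\sqrt d}$, and otherwise $n\le4\mu\log\mu$. In both cases $n\le e^{2\sqrt m}$. Playing $k$ copies of the sequence in Lemma 5 on different tensor factors gives price $c$ and
$$\mathbb E\lambda_{\max}(L_T)\gtrsim k\sqrt{cn}\log m\asymp\sqrt{cTJ\log d}.$$

For $c>1$, let $b:=\min\{T,\lceil c\rceil\}$. Take the sequences just constructed for cost $1$ and horizon $\lfloor T/b\rfloor$. Under the hypothesis of (3.2), this horizon is at most $2e^{\sqrt d}$. Repeat each matrix $b$ times and divide by $6$. The resulting price is at most $b/2\le c$, and both bounds follow from (6.1) and (2.1). ∎

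### 6.2. Proof of Theorem 4.1

The main step is a variance bound. We use a dyadic martingale decomposition, as in the theory of weakly dependent sums [16, 18]. With $q$ levels, the triangle inequality loses a factor $q^2$. For the form $K_\rho$ we show that the loss is only $q$.

**Lemma 6.** Let $H=2^q$ with $q\ge1$, and let $Y_0,\dots,Y_H$ satisfy (4.1) with $c\le1$. Fix a positive definite $\rho\in\mathcal S_d$ and put $\kappa:=3c-\mathbb E\langle\rho,Y_H\rangle\ge0$. Then, for an absolute constant $C_1\ge1$,
$$\mathbb EK_\rho(Y_H)\le C_1H(1+q\kappa),\qquad\mathbb E\|Y_H\|_\rho^2\le C_1H(1+q^2\kappa).$$

*Proof.* For $t<u$, let $P_{t,u}:=cI-\mathbb E_t(Y_u-Y_t)$. Applying (4.1) on $(t,u]$, on $(0,t]$ and on $(u,H]$ gives
$$0\preceq P_{t,u}\preceq2(u-t)I,\qquad\mathbb E\langle\rho,P_{t,u}\rangle\le\kappa.\tag{6.3}$$
For a dyadic interval $D=(s,u]$ of level $j\ge1$ with midpoint $t$, define
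$$X_D:=(\mathbb E_t-\mathbb E_s)(Y_u-Y_t)=\mathbb E_sP_{t,u}-P_{t,u}.$$
This matrix is $\mathcal F_u$-measurable and satisfies $\mathbb E_sX_D=0$. In particular, the entries of $X_D$ and $X_{D'}$ are uncorrelated when $D$ and $D'$ are disjoint.

Let $M^j$ be the sum of $X_D$ over level $j$, and let $M^0:=\sum_t(Y_t-\mathbb E_{t-1}Y_t)$. Condition each increment of $Y$ successively on the left endpoints of the dyadic intervals containing it. The resulting sums telescope to
$$Y_H=\mathbb EY_H+M^0+\sum_{j=1}^qM^j.$$
By orthogonality and (6.3),
$$\|\mathbb EY_H\|_\rho^2\le2+4H\kappa,\qquad\mathbb E\|M^0\|_\rho^2\le H,\qquad\mathbb E\|M^j\|_\rho^2\le H\kappa\quad(j\ge1).\tag{6.4}$$
The second claim follows from the triangle inequality. For the first, it remains to show that
$$\mathbb EK_\rho\Big(\sum_{j=1}^qM^j\Big)=\sum_{j,j'=1}^q\mathbb E\sum_{a,b}\Lambda_{ab}M^j_{ab}M^{j'}_{ba}\lesssim qH\kappa.\tag{6.5}$$

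*Step 1: decay between levels.* For a random matrix $X$, write $[X]_r:=(\mathbb E\|\rho^{1/2r}X\rho^{1/2r}\|_r^r)^{1/r}$. If $D$ has level $j$, then Jensen's inequality, Lemma 2 and (6.3) give
$$[X_D]_r\le2\cdot2^{j(1-1/r)}\kappa^{1/r}.$$
Let $D'$ have level $j'\ge j$, and let $M^j_{D'}$ be the sum of the $X_D$ of level $j$ with $D\subset D'$. Using Lemma 3 for the first bound, we get
$$[M^j_{D'}]_4\le2\sqrt3\cdot2^{j'/2+j/4}\kappa^{1/4},\qquad[X_{D'}]_{4/3}\le2\cdot2^{j'/4}\kappa^{3/4}.$$
Put $\delta_{ab}:=\log(p_a/p_b)$. For $\xi\in\mathbb R$, define
$$B_\xi(X,X'):=\sum_{a,b}\sqrt{p_ap_b}\,e^{i\xi\delta_{ab}}X_{ab}X'_{ba}=\mathrm{tr}\big(\rho^{i\xi}(\rho^{1/8}X\rho^{1/8})\rho^{-i\xi}(\rho^{3/8}X'\rho^{3/8})\big).$$
Since $\rho^{i\xi}$ is unitary, Hölder's inequality gives $|\mathbb EB_\xi(X,X')|\le[X]_4[X']_{4/3}$. Only nested intervals contribute to $\mathbb EB_\xi(M^j,M^{j'})$, and there are $H2^{-j'}$ intervals $D'$. Therefore
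$$|\mathbb EB_\xi(M^j,M^{j'})|\le4\sqrt3\,H\kappa\,2^{-|j-j'|/4}.\tag{6.6}$$
The case $j>j'$ follows from $B_\xi(X,X')=B_{-\xi}(X',X)$.

*Step 2: nearby eigenvalues.* We have $\Lambda_{ab}=\sqrt{p_ap_b}\,\psi(\delta_{ab})$, where $\psi(x):=\int_{-1/2}^{1/2}e^{sx}ds$. For $k\ge0$, let $\chi_k$ equal $1$ for $|x|\le k/8$, vanish for $|x|\ge k/8+1$, and be linear in between.

The function $\chi_k\psi$ and its derivative are bounded by $Ce^{k/16}$ and supported on an interval of length $k/4+2$. By Cauchy–Schwarz and Plancherel,
$$(\chi_k\psi)(x)=\int w_k(\xi)e^{i\xi x}\,d\xi,\qquad\int|w_k|\lesssim\sqrt{k+1}\,e^{k/16}.$$
Insert the factor $\chi_{|j-j'|}(\delta_{ab})$ into the sum in (6.5). By (6.6), the resulting sum is bounded in absolute value by
$$CqH\kappa\sum_{k\ge0}\sqrt{k+1}\,e^{k/16}2^{-k/4}\lesssim qH\kappa.$$

*Step 3: distant eigenvalues.* The complementary factor $1-\chi_{|j-j'|}(\delta_{ab})$ lies in $[0,1]$ and vanishes unless $|j-j'|<8|\delta_{ab}|$. For fixed $j,a,b$, this allows at most $1+16|\delta_{ab}|$ values of $j'$. By $2|xy|\le|x|^2+|y|^2$, the remaining part of (6.5) is at most
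$$\sum_{j=1}^q\mathbb E\sum_{a,b}\Lambda_{ab}(1+16|\delta_{ab}|)\,|M^j_{ab}|^2\le33\sum_{j=1}^q\mathbb E\|M^j\|_\rho^2\le33\,qH\kappa.$$
Here we used $\Lambda_{ab}|\delta_{ab}|=|p_a-p_b|$ and (6.4). This proves (6.5). ∎

Next we define a smooth version of $\lambda_{\max}$. It combines the exponential weights of entropy regularization with a small inverse-square tail, similar to the weights used in [4]. Let
$$F(x):=e^x+\frac1d\int_0^1e^{\theta x}d\theta,\qquad\varphi:=F',\qquad\Phi(Y):=\min_{\nu\in\mathbb R}\{\nu+\mathrm{tr}\,F(Y-\nu I)\}.$$
The minimizer $\nu$ is the unique solution of $\mathrm{tr}\,\varphi(Y-\nu I)=1$, and it depends smoothly on $Y$. Thus $\rho(Y):=\varphi(Y-\nu I)$ is a positive definite density matrix. Since $F>0$ and $F(x)\ge x$, we have $\Phi(Y)\ge\lambda_{\max}(Y)$. The choice $\nu=\log d$ gives $\Phi(0)\le\log d+2$.

**Lemma 7.** Let $Y,Z\in\mathbb H_d$ and $\rho=\rho(Y)$. There is an absolute constant $C_2$ such that:

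(i) if $\|Z\|_\infty\le1$, then $\Phi(Y+Z)\le\Phi(Y)+\langle\rho,Z\rangle+K_\rho(Z)$;

(ii) if $C_2d^{3/2}\|Z\|_\infty\le1$, then $\rho(Y+Z)\succeq(1-C_2d^{3/2}\|Z\|_\rho)\,\rho$.

*Proof.* Let $x_a$ be the eigenvalues of $Y-\nu I$, so that $p_a=\varphi(x_a)$. Put $\varphi_{ab}:=(p_a-p_b)/(x_a-x_b)$, read as $\varphi'(x_a)$ when $x_a=x_b$. By the Daleckii–Krein formula [10], the derivative of the matrix function $\varphi$ at $Y-\nu I$ multiplies the $(a,b)$ entry by $\varphi_{ab}$.

(i) Let $f(s):=\mathrm{tr}\,F(Y-\nu I+sZ)$. Apply Lemma 1 to each exponential in $F$, and use $e^x\le1+x+x^2$ on $[-1,1]$. This gives $f(1)\le f(0)+f'(0)+f''(0)$, where $f'(0)=\langle\rho,Z\rangle$ and $f''(0)=\sum_{a,b}\varphi_{ab}|Z_{ab}|^2$. Since $0<\varphi'\le\varphi$, the function $\log\varphi$ is increasing and $1$-Lipschitz, so $\varphi_{ab}\le\Lambda_{ab}$. The claim follows from $\Phi(Y+Z)\le\nu+f(1)$.

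(ii) All $x_a$ are nonpositive, because $e^{x_a}\le p_a\le1$. For $x\le0$,
$$\varphi(x)\gtrsim d^{-1}(1+|x|)^{-2},\qquad\varphi'(x)\lesssim(1+|x|)^{-3}.$$
Hence $\varphi^{-1/2}$ is $Cd^{3/2}$-Lipschitz on $(-\infty,0]$, which gives
$$\varphi_{ab}\lesssim d^{3/2}\sqrt{p_ap_b}\,(\sqrt{p_a}+\sqrt{p_b}).\tag{6.7}$$
Put $\rho_s:=\rho(Y+sZ)$, and use the same notation at the point $Y+sZ$. Differentiating in $s$ and using $\mathrm{tr}\,\dot\rho_s=0$, we find
$$(\dot\rho_s)_{ab}=\varphi_{ab}\,(Z-\dot\nu I)_{ab},\qquad\dot\nu=\frac{\sum_a\varphi'(x_a)Z_{aa}}{\sum_a\varphi'(x_a)}.$$
Since $p_a\le e^{x_a}+1/(2d)$, the denominator is at least $\sum_ae^{x_a}\ge1/2$. Thus $|\dot\nu|\le2\sum_ap_a|Z_{aa}|\le2\|Z\|_{\rho_s}$. By (6.7), for a suitable $C_2$,
$$\|\rho_s^{-1/2}\dot\rho_s\rho_s^{-1/2}\|_2\le\gamma(s):=\tfrac12C_2d^{3/2}\|Z\|_{\rho_s}.$$
It follows that $|\frac d{ds}\log(u^*\rho_su)|\le\gamma(s)$ for every vector $u\ne0$. By assumption $\gamma\le1/2$, so $\rho_s\preceq2\rho$ on $[0,1]$, and hence $\gamma(s)\le C_2d^{3/2}\|Z\|_\rho$. Integrating once more proves (ii). ∎

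*Proof of Theorem 4.1.* Put $\eta:=\sqrt{\log d/(T(1+cJ))}$. Since $\lambda_{\max}(Y_T)\le T$, it suffices to prove
$$\mathbb E\lambda_{\max}(Y_T)\lesssim\eta T(1+cJ)=\frac{\log d}\eta,\tag{6.8}$$
and we may assume that $\eta$ is below a small absolute constant. As $1+cJ\le4\log d$, we then have $1/\eta\le2\sqrt T\le T$.

Let $H=2^q$, with $q\ge1$, satisfy $C_1\eta qH\le1$. Put $B:=\lceil T/H\rceil\le2T/H$, and extend $Y$ to be constant after time $T$. For $1\le k\le B$, set
$$Z_k:=Y_{kH}-Y_{(k-1)H},\qquad\rho_k:=\rho(\eta Y_{(k-1)H}),\qquad G:=\sum_{k=1}^B\mathbb E\langle\rho_k,Z_k\rangle.$$
Apply Lemma 6 to block $k$, conditionally on $\mathcal F_{(k-1)H}$. The corresponding parameters $\kappa_k$ satisfy $\sum_k\mathbb E\kappa_k=3cB-G$. Summing Lemma 7(i) over the blocks gives
$$\begin{aligned}\mathbb E\lambda_{\max}(Y_T)&\le\frac{\log d+2}\eta+G+C_1\eta H\big(B+q(3cB-G)\big)\\&\lesssim\frac{\log d}\eta+\eta T(1+cq)+\max\{G,0\}.\end{aligned}\tag{6.9}$$
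It remains to choose $q$ and bound $G$. Let $C_3$ be a large absolute constant.

*Case 1: $\eta\ge1/(C_3d^6)$.* Take the largest $q$ with $C_1\eta q2^q\le1$, so that $1/H\lesssim\eta q$. From
$$2^q\le1/\eta\le\min\Big\{C_3d^6,\sqrt{T(1+J)/\log d}\Big\}$$
we get $q\lesssim J$. By (4.1), $G\le cB\lesssim c\eta qT$. Now (6.9) implies (6.8).

*Case 2: $\eta<1/(C_3d^6)$.* Here $J=\log(2+d)$. Take $d^4\le H<2d^4$. Then $q\lesssim J$, $C_1\eta qH\le1$ and $C_2d^{3/2}\eta H\le1$. We may assume $G>0$.

Put $\theta_k:=C_2d^{3/2}\eta\|Z_k\|_{\rho_k}\in[0,1]$, $\omega_1:=\rho_1$ and $\omega_{k+1}:=\rho_{k+1}-(1-\theta_k)\rho_k$. By Lemma 7(ii), $\omega_{k+1}\succeq0$, and its trace is $\theta_k$. Unrolling this recursion gives
$$G=\sum_{i=1}^B\mathbb E\Big\langle\omega_i,\ \mathbb E_{(i-1)H}\sum_{k=i}^B\pi_{ik}Z_k\Big\rangle,\qquad\pi_{ik}:=\prod_{i\le j<k}(1-\theta_j).$$
The weight $\pi_{ik}$ is $\mathcal F_{(k-1)H}$-measurable and nonincreasing in $k$. So $\tau_s:=H\max\{k:\pi_{ik}>s\}$ is a stopping time for each $s\in(0,1)$, and
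$$\sum_{k=i}^B\pi_{ik}Z_k=\int_0^1(Y_{\tau_s}-Y_{(i-1)H})\,ds.$$
Condition (4.1) now gives $G\le c(1+\sum_k\mathbb E\theta_k)$.

Since $G>0$, we have $\sum_k\mathbb E\kappa_k\le3B$. The second bound of Lemma 6 and Cauchy–Schwarz yield $\sum_k\mathbb E\|Z_k\|_{\rho_k}\lesssim Bq\sqrt H$. Therefore
$$G\lesssim1+\eta T\,\frac{qd^{3/2}}{\sqrt H}\lesssim1+\eta T,$$
and (6.9) again implies (6.8). ∎

### 6.3. Proofs of Theorem 4.2 and Corollary 1

*Proof of Theorem 4.2.* First let $c\le1$. Replace $\mathbb B_d$ by a finite $\epsilon$-net in operator norm, and $\mathcal S_d$ by a finite $\epsilon$-net in trace norm. Rounding changes the regret by $O(\epsilon T)$ and creates no switches. Apply von Neumann's minimax theorem to the finite game and let $\epsilon\to0$. It then suffices to bound the value of the best response to an arbitrary finitely supported random sequence $A_1,\dots,A_T$.

Let $\mathcal F_t$ be generated by $A_1,\dots,A_t$. Define the optimal future profit
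$$W_t:=\sup\ \mathbb E_t\Big(\sum_{u>t}\langle\rho_u,A_u\rangle-c\sum_{u>t+1}\mathbf 1\{\rho_u\ne\rho_{u-1}\}\Big),$$
where the supremum is over predictable states. Then $W_T=0$, and the value of the best response is $\mathbb E\lambda_{\max}(L_T)-W_0$.

Given a stopping time $\tau\ge t$, the player can hold a top eigenvector of $\mathbb E_t(L_\tau-L_t)$ until $\tau$, pay for one switch, and continue optimally. Hence
$$W_t\ge\lambda_{\max}\big(\mathbb E_t(L_\tau-L_t)\big)+\mathbb E_tW_\tau-c.\tag{6.10}$$
Put $w_t:=W_{t-1}-\mathbb E_{t-1}W_t$. A single round gains at most $1$, so $w_t\le1$, and (6.10) gives $w_t\ge-2$. Optional stopping gives $\mathbb E_t\sum_{t<s\le\tau}w_s=W_t-\mathbb E_tW_\tau$. By (6.10), the process
$$Y_t:=\frac13\Big(L_t-\sum_{s\le t}w_sI\Big)$$
therefore satisfies (4.1). Moreover, $3\,\mathbb E\lambda_{\max}(Y_T)=\mathbb E\lambda_{\max}(L_T)-W_0$, so Theorem 4.1 proves the claim for $c\le1$.

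For $c>1$, let $b:=\lceil c\rceil$. If $b>T$, never switching gives $\mathcal V\le2T\lesssim\Psi$. Otherwise, average the matrices over batches of $b$ rounds and play one state per batch. This gives $\mathcal V(T,d,c)\le b\,\mathcal V(\lceil T/b\rceil,d,1)$, and (2.1) completes the proof. ∎

*Proof of Corollary 1.* Write $J_S:=\log(2+\min\{d,S\})$ and $\Theta:=\sqrt{T\log d}+TJ_S\log d/S$.

*Upper bound.* Never switching gives regret at most $2T$. Now let $c:=M\Theta/S$ for a large constant $M$. Then $T/(c\log d)\le S^2$, so $J(T,d,4^ic)\le2J_S$ for all $i\ge0$. By Theorem 4.2, for each $i$ there is a strategy with
$$\mathbb E(\mathrm{Reg}+4^icN)\le2^iU,\qquad U:=C\sqrt M\,\Theta.$$
Appending zero matrices shows that this also holds on sequences shorter than $T$.

Run these strategies in phases $i=0,1,\dots$, each started afresh. End phase $i$ as soon as its expected number of switches reaches $3\cdot2^{-i}U/c$. This expectation is a deterministic function of the observed matrices. A completed phase $i$ has expected regret at most $-2^{i+1}U$, which offsets the bound $2^{i+1}U$ for the next phase. Since $\lambda_{\max}$ is subadditive, the total expected regret is at most $U$.

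Regret is never below $-2T$, so phase $i$ can be completed only if $2^iU\le T$. Thus at most $T/U$ phases are completed. Each of them overshoots its threshold by at most one and causes one restart. Hence
$$\mathbb EN\le6U/c+2T/U\lesssim S/\sqrt M,$$
which is at most $S$ when $M$ is large.

*Lower bound.* For every $c\ge0$ we have $\mathcal R(T,d,S)\ge\mathcal V(T,d,c)-cS$. Put $\Theta':=\min\{T,TJ_S\log d/S\}$. If $\Theta'\le\sqrt{T\log d}$, the choice $c=0$ suffices.

Otherwise take $c:=\gamma\Theta'/S$ with a small constant $\gamma$. Since $S\ge\log^2d$, both $T/\log d$ and $T/(c\log d)$ are at least $S/J_S^2$. Thus $J(T,d,c)\gtrsim J_S$, uniformly in $\gamma\le1$. Also $T/c\le S^2/\gamma\le e^{\sqrt d}$ for large $d$. Theorem 3.1 gives $\mathcal R\ge(\sqrt\gamma/C-\gamma)\Theta'\gtrsim\Theta'$. ∎

### 6.4. Proof of Theorem 4.3

Complete the last block with zero losses. The matrices $\rho$, $A_t$ and $g_t$ do not depend on the random intervals, and $\|g_t\|_2\le1$. Within a block, each level changes $x_t$ at most twice, which gives the bound on the number of switches.

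*Step 1: one round.* Write $x=x_t$ and $\bar A:=A_t-\langle\rho,A_t\rangle I$, so that $\|\bar A\|_\infty\le2$. Using $2\|x\|_2\le1+\|x\|_2^2$, we get
$$\langle\rho_t-\rho,A_t\rangle=\frac{2\langle x,g_t\rangle+\langle x,\bar Ax\rangle}{1+\|x\|_2^2}\ge2\langle x,g_t\rangle-3\|x\|_2^2.$$
Moreover, $\rho_t=UU^*$, where $U$ is the projection of $\rho^{1/2}+x$ onto the Hilbert–Schmidt unit ball. Hence $\|\rho_t-\rho\|_1\le2\|U-\rho^{1/2}\|_2\le2\|x\|_2$. By (4.2),
$$f_t(\rho)-f_t(\rho_t)\ge2\langle x_t,g_t\rangle-7\|x_t\|_2^2.\tag{6.11}$$

*Step 2: one block.* Let $g(D):=\sum_{t\in D}g_t$, and let $\mathcal E_j$ be the sum of $\|g(D)\|_2^2$ over the dyadic intervals of level $j$. Each such interval is drawn with probability $2^j/H$. Therefore
$$\mathbb E\sum_t2\langle x_t,g_t\rangle=\sum_{j=1}^q\alpha_j\sum_{D\text{ of level }j}2\langle g(D^-),g(D^+)\rangle=\sum_{j=1}^q\alpha_j(\mathcal E_j-\mathcal E_{j-1}).$$
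Write $x_t=\sum_jx_t^j$ according to levels. The summands are independent, and $x_t^j\ne0$ with probability at most $2^j/H$. Since $\sum_j2^j/H\le2$, Cauchy–Schwarz gives
$$\mathbb E\|x_t\|_2^2\le\sum_j\mathbb E\|x_t^j\|_2^2+\Big(\sum_j\|\mathbb Ex_t^j\|_2\Big)^2\le3\sum_j\mathbb E\|x_t^j\|_2^2.$$
A right half at level $j$ lasts $2^{j-1}$ rounds, so $\sum_t\mathbb E\|x_t^j\|_2^2\le\frac12\alpha_j^2H\mathcal E_{j-1}$.

By the assumption on $\eta$, we have $11H\alpha_j^2\le44H\eta^2\le\eta/q=\alpha_{j-1}-\alpha_j$. Summing (6.11) over the block gives
$$\begin{aligned}\mathbb E\sum_t\big(f_t(\rho)-f_t(\rho_t)\big)&\ge\sum_{j=1}^q\big(\alpha_j\mathcal E_j-(\alpha_j+11H\alpha_j^2)\mathcal E_{j-1}\big)\\&\ge\sum_{j=1}^q(\alpha_j\mathcal E_j-\alpha_{j-1}\mathcal E_{j-1})=\eta\mathcal E_q-2\eta\mathcal E_0.\end{aligned}\tag{6.12}$$

*Step 3: all blocks.* Let $Z$ be the sum of the $A_t$ in the block, and put $\bar Z:=Z-\langle\rho,Z\rangle I$. Then $\mathcal E_q=\mathrm{tr}(\rho\bar Z^2)$ and $\eta\|\bar Z\|_\infty\le1$. By Lemma 2 and $e^x\le1+x+x^2$ on $[-1,1]$,
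$$\frac1\eta\log\frac{\mathrm{tr}\,e^{\eta(L+Z)}}{\mathrm{tr}\,e^{\eta L}}\le\langle\rho,Z\rangle+\frac1\eta\log\mathrm{tr}(\rho e^{\eta\bar Z})\le\langle\rho,Z\rangle+\eta\mathcal E_q.$$
For any $\sigma\in\mathcal S_d$, convexity gives $f_t(\rho)-f_t(\sigma)\le\langle\sigma-\rho,A_t\rangle$. Together with (6.12), this bounds the expected regret of the block against $\sigma$ by
$$\langle\sigma,Z\rangle-\frac1\eta\log\frac{\mathrm{tr}\,e^{\eta(L+Z)}}{\mathrm{tr}\,e^{\eta L}}+2\eta\mathcal E_0.$$
Sum over the blocks. The logarithms telescope, the quantities $\mathcal E_0$ add up to at most $T$, and $\log\mathrm{tr}\,e^{\eta L_T}\ge\eta\langle\sigma,L_T\rangle$. The total is at most $\log d/\eta+2\eta T$. ∎
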